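# TOTAL COST STOCHASTIC GAMES WITHOUT TERMINATION OR SIGN ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player, zero-sum stochastic games with finitely many states and actions, history-dependent policies, and undiscounted costs of both signs. Nothing is assumed about termination, and a value need not exist. For every such game we determine the upper and lower values under the Cesàro total cost criterion of Thuijsman and Vrieze. They are produced by an elimination procedure that takes at most one step per state and compares the growth exponents of two discounted stopping games. For rational data both values can be computed exactly, so the existence of a value is decidable. Under the criterion used for stochastic shortest path games, the limit inferior of the expected costs, the same procedure decides whether each value is $-\infty$, finite, or $+\infty$.

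**Key words.** stochastic games, total cost, stochastic shortest paths, upper and lower values, semialgebraic functions

**AMS subject classifications.** 91A15, 90C40, 93E20

## 1. Introduction

This paper determines what each player can secure in a finite zero-sum stochastic game whose expected stage costs are added up without discounting. The players move simultaneously, costs may have either sign, and either player may be able to prolong the game forever.

Existing theory relies on assumptions that keep infinite gains and infinite losses from meeting. In Shapley's games [10], termination is inevitable. Kushner and Chamberlain [7] allow prolonged play when costs are positive. Patek and Bertsekas [9] allow costs of both signs, provided that the minimizer can force termination and that prolonged play is infinitely expensive. Yu [13] gives a symmetric version of these conditions. In each case a unique solution of Bellman's equation describes the game.

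The general model is due to Thuijsman and Vrieze [11, 12]; see also [5, Chapter 4]. They evaluate a pair of policies by the Cesàro means of its expected $t$-stage costs. They observed that a value may fail to exist and that good policies may have to depend on the history. They obtained a value when the average cost value is zero and both players have stationary average-optimal policies. Games of perfect information are treated in [4]. If the limit is taken along each play before the expectation, the problem belongs instead to the determinacy theory of Blackwell games, recently extended to unbounded payoffs [14]. That theory does not cover limits of expectations, where a gain on one play can cancel a loss on another. To our knowledge, the upper and lower values of a general finite total cost game have not been characterized, and no method was known even for deciding whether they are finite.

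We prove the following for all games with finite state and action sets and history-dependent policies.

1. Under the Cesàro criterion, the upper and lower values are given by an explicit elimination procedure. They are semialgebraic functions of the data. For rational data they are exactly computable, and the existence of a value is decidable.
2. Under the criterion of [9], each of the two values is $-\infty$, finite, or $+\infty$ exactly when its Cesàro counterpart is.
3. The same conclusions hold for the cost in excess of $t$ times the average cost value.

As one consequence, the Cesàro value exists as soon as the minimizer can force termination, whatever prolonged play costs. Unlike [9], we do not treat general compact action sets. For the criterion of [9] we bound the finite values but do not compute them.

The main difficulty is that a player can earn an unbounded amount, of order roughly $t^\alpha$ with $0<\alpha<1$, by taking smaller and smaller risks. When both players have such opportunities, the expression $\infty-\infty$ has to be resolved. We show that the larger exponent prevails, however small the probability attached to it, and that a tie goes to the player who knows the opponent's policy. The exponents must be recomputed each time actions are ruled out. As a result, the value can be $+\infty$ while the discounted values tend to $-\infty$.

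Several tools come from earlier work. Puiseux expansions are due to Bewley and Kohlberg [2], and adaptive discount rates to Mertens and Neyman [8]. The restriction to actions that preserve the average value appears in [6], and the reachability constructions are of the kind used in [1].

Section 2 states the model and the procedure. Section 3 relates them to stochastic shortest path games. Section 4 proves the main results, and Section 5 gives examples. The Appendix treats the bounded case.

## 2. Mathematical Formulation

Let $S=\{1,\dots,n\}$ be the state space. At state $i$, the minimizer and the maximizer simultaneously choose actions $a$ and $b$ from finite nonempty sets $A(i)$ and $B(i)$. The minimizer pays $c_i(a,b)$, and the next state is $j$ with probability $p_{ij}(a,b)$. We extend $c$ and $p$ linearly to mixed actions and write $p_{iX}=\sum_{j\in X}p_{ij}$. The sup-norm is $\|\cdot\|$, and the components of a vector are written $x_i$ or $x(i)$.

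A *policy* assigns a mixed action to each history $(i_0,a_0,b_0,\dots,i_t)$. For policies $\pi$ of the minimizer and $\sigma$ of the maximizer, and initial state $i$, put

$$h_i^t(\pi,\sigma)=E\sum_{k=0}^{t-1}c_{i_k}(a_k,b_k).$$

We consider four criteria $\Phi$. The two *plain* criteria are $\liminf_t h^t$, which is used in [9], and $\limsup_t h^t$. The two *Cesàro* criteria are $\liminf_t\frac1t\sum_{k=1}^t h^k$, which is used in [11, 12], and the corresponding limit superior. The *lower value* is $\sup_\sigma\inf_\pi\Phi$, and the *upper value* is $\inf_\pi\sup_\sigma\Phi$. We work with the lower value. The upper value is obtained by exchanging the players and changing signs.

Let $T_0$ be the Shapley operator,

$$T_0(x)_i=\max_v\min_{a\in A(i)}\Big[c_i(a,v)+\sum_jp_{ij}(a,v)x_j\Big],$$

where $v$ ranges over the maximizer's mixed actions. We use two known results.

**Fact 1** ([2, 8]). *There is a vector $g\in\mathbb R^n$ with the following property. For each $\epsilon>0$ there are policies $\pi_\epsilon,\sigma_\epsilon$ and a constant $C_\epsilon$ such that, for all $i,t,\pi,\sigma$,*

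$$h_i^t(\pi_\epsilon,\sigma)\le t(g_i+\epsilon)+C_\epsilon,\qquad h_i^t(\pi,\sigma_\epsilon)\ge t(g_i-\epsilon)-C_\epsilon .$$

*Moreover, $g=\lim_t T_0^t(0)/t=\lim_{\lambda\downarrow0}\lambda u_\lambda$, where the discounted value $u_\lambda$ solves $(1+\lambda)u=T_0(u)$.*

**Fact 2** (see [2, 3]). *Sets defined by first-order formulas over the ordered field of real numbers are semialgebraic, and quantifiers can be eliminated effectively. A semialgebraic function of $\lambda>0$ has a convergent Puiseux expansion near zero. In particular, it is monotone near zero.*

Define the *excess cost* $d_i^t=h_i^t-tg_i$, and put

$$r_i(a,v)=c_i(a,v)-g_i,\qquad \delta_i(a,v)=\sum_jp_{ij}(a,v)g_j-g_i .$$

Dividing $T_0^{t+1}(0)=T_0(T_0^t(0))$ by $t$ and passing to the limit gives

$$\max_v\min_a\delta_i(a,v)=0. \tag{2.1}$$

**Restrictions.** A *restriction* $G$ consists of a set of states $R\subseteq S$, a nonempty set $V(i)$ of mixed actions of the maximizer for each $i\in R$, and a nonempty set $A(i,v)\subseteq A(i)$ of *allowed replies* for each $v\in V(i)$. We require the sets $V(i)$ and $\{v\in V(i):a\in A(i,v)\}$ to be semialgebraic, and

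$$\delta_i(a,v)=0,\qquad p_{iR}(a,v)=1\qquad\text{for all }v\in V(i),\ a\in A(i,v).$$

The sets $V(i)$ need not be closed. The operator of $G$ acts on $\mathbb R^R$ by

$$T(x)_i=\sup_{v\in V(i)}\ \min_{a\in A(i,v)}\Big[r_i(a,v)+\sum_{j\in R}p_{ij}(a,v)x_j\Big].$$

It is monotone and nonexpansive. For $\lambda>0$, the contraction principle therefore gives unique solutions of

$$(1+\lambda)x_\lambda=T(x_\lambda),\qquad (1+\lambda)x^+_\lambda=\max\{0,T(x^+_\lambda)\},\qquad (1+\lambda)x^-_\lambda=\min\{0,T(x^-_\lambda)\}. \tag{2.2}$$

The last two equations describe discounted games in which the maximizer, respectively the minimizer, may stop at no cost. All three solutions are semialgebraic in $\lambda$ and are $O(1/\lambda)$. By monotonicity, $x^-_\lambda\le x_\lambda\le x_\lambda^+$.

The *exponent* $\alpha^\pm\in[0,1]$ is the least $\alpha\ge0$ for which $\|x^\pm_\lambda\|=O(\lambda^{-\alpha})$ as $\lambda\downarrow0$. If $\alpha^\pm>0$, then $\lambda^{\alpha^\pm}x_\lambda^\pm$ has a nonzero limit, and the set

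$$Q^\pm=\{i\in R:\ |x_\lambda^\pm(i)|/\|x^\pm_\lambda\|\to1\}$$

is nonempty.

**The elimination procedure.** The first restriction $G_1$ has

$$V_1(i)=\{v:\delta_i(a,v)\ge0\text{ for all }a\},\qquad A_1(i,v)=\{a:\delta_i(a,v)=0\}.$$

These sets are nonempty by (2.1). Its state set is $R_1=S$. More generally, we permit any $R_1\subseteq S$ for which $G_1$ is a restriction; this freedom is used only in Lemma 3.1.

Given a restriction with $R\neq\emptyset$, proceed as follows.

1. *Positive step, if $\alpha^+>\alpha^-$.* Start with $X=Q^+$. Repeatedly add to $X$ a state $i\in R$ at which some $v\in V(i)$ has $p_{iX}(a,v)>0$ for all $a\in A(i,v)$. When no state can be added, delete $X$ from $R$. At the remaining states, delete from each $A(i,v)$ the replies with $p_{iX}(a,v)>0$.

2. *Negative step, if $\alpha^-\ge\alpha^+$ and $\alpha^->0$.* Start with $X=Q^-$. Repeatedly add to $X$ a state $i\in R$ at which every $v\in V(i)$ has $p_{iX}(a,v)>0$ for some $a\in A(i,v)$. When no state can be added, delete $X$ from $R$. At the remaining states, delete from $V(i)$ every $v$ with $p_{iX}(a,v)>0$ for some $a\in A(i,v)$.

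Repeat until $R=\emptyset$ or $\alpha^+=\alpha^-=0$. Let $K$ be the number of steps and $G_1,\dots,G_{K+1}$ the successive restrictions. A subscript $k$ refers to $G_k$, and $X_k$ is the set deleted at step $k$. The output is

$$\underline w_i=\begin{cases}+\infty&\text{if $i$ is deleted at a positive step},\\ -\infty&\text{if $i$ is deleted at a negative step},\\ \lim_{\lambda\downarrow0}x_\lambda(i)&\text{if }i\in R_{K+1}.\end{cases}$$

The limit is taken in $G_{K+1}$, where $x_\lambda$ is bounded. Let $\overline w$ be the negative of the output for the game with the players exchanged and the costs negated.

**LEMMA 2.1.** *Each step produces a restriction, and $K\le n$. If $k\le l$ are positive steps, then $\alpha_l^-\le\alpha_k^-<\alpha_k^+\le1$.*

*Proof.* Since no further state can be added to $X$, the remaining sets $V(i)$ and $A(i,v)$ are nonempty. The remaining pairs $(a,v)$ do not lead into $X$, and at least one state is deleted.

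Let $T'$ be the new operator. After a positive step, $T'\ge T$ at the remaining states. The old vector $x^-_\lambda$ thus satisfies $(1+\lambda)x\le\min\{0,T'(x)\}$ there, so it lies below the new one. Hence $\alpha^-$ does not increase. In the same way, $\alpha^+$ does not increase after a negative step. In both cases $\min\{\alpha^+,\alpha^-\}$ does not increase, and at a positive step this minimum is $\alpha^-$. **Q.E.D.**

## 3. Connection to Stochastic Shortest Path Games

In [9] there is a cost-free terminal state. A stationary policy of the minimizer is *proper* if it forces termination with probability one. Assumption SSP of that paper requires a proper policy to exist, and also requires every nonterminating pair of policies to have infinite cost from some state. Under this assumption, $T_0$ has a unique fixed point $x^*$ that vanishes at the terminal state. Then $g=0$, both exponents vanish, and the procedure stops at once with output $x^*$.

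A proper policy alone already gives a vector $x$ with $T_0(x)\le x$, namely its worst-case cost vector [9, Lemmas 4.1 and 4.2]. This inequality makes the two outputs agree.

**LEMMA 3.1.** *Suppose $T_0(x)\le x$ for some $x\in\mathbb R^n$. Then $g\le0$. The procedures for $\underline w$ and $\overline w$ can both start from $R_1=\{i:g_i=0\}$, and they then give the same output.*

*Proof.* Adding a constant, we may assume $x\ge0$. Then $T_0^t(0)\le x$, so $g\le0$.

We show by induction that both procedures have the same state sets $R_k$ and have the following form, where

$$B_k(i)=\{b:p_{iR_k}(a,b)=1\text{ for all }a\in A(i)\}.$$

In the procedure for $\underline w$, the maximizer may use all mixtures of $B_k(i)$, and all replies are allowed. In the procedure for $\overline w$, the minimizer may use every mixed action $u$, and the allowed replies are those $b$ with $p_{iR_k}(u,b)=1$. For $k=1$ this follows from $g\le0$.

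The allowed replies to $u$ include $B_k(i)$, with equality when $u$ has full support. By the minimax theorem, and after undoing the change of sign, both operators are therefore the Shapley operator $T$ of the game with action sets $A(i)$ and $B_k(i)$. On $R_k$ we have $T(x)\le x$, so $0\le x_\lambda^+\le x$.

Thus either both procedures stop with the same output, or the first takes a negative step and the second a positive step, starting from the same set. In both, a state $i$ can be added to $X$ exactly when every $b\in B_k(i)$ has $p_{iX}(a,b)>0$ for some $a$. They delete the same states, and the stated form is preserved. **Q.E.D.**

## 4. Main Results

Section 4.1 constructs a policy for the maximizer. Section 4.2 constructs responses to a given policy of the maximizer. Section 4.3 combines the two. The letter $C$ denotes constants that may change from line to line.

Let $v_k$ be the maximizer's mixed action at stage $k$, and put

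$$Z_t=\sum_{k<t}r_{i_k}(a_k,v_k).$$

If $\delta_{i_k}(a_k,v_k)=0$ almost surely at all stages, then $Eg_{i_k}=g_i$, and hence $d_i^t=EZ_t$.

Let $\mathcal F_k$ be generated by the history up to $i_k$ together with $a_k$. Given $\mathcal F_k$, the next state has law $p_{i_k\cdot}(a_k,v_k)$. A bounded stopping time $\tau$ of this filtration is *admissible* for a restriction $G$ if, almost surely, $v_k\in V(i_k)$ and $a_k\in A(i_k,v_k)$ for all $k<\tau$. Write

$$\Delta_i(a,v;z)=r_i(a,v)+\sum_jp_{ij}(a,v)z_j-z_i .$$

If $\tau$ is admissible and $z^k\in\mathbb R^R$ is determined by the history up to $i_k$, then

$$EZ_\tau=E\sum_{k<\tau}\big[\Delta_{i_k}(a_k,v_k;z^k)+z^k(i_k)-z^k(i_{k+1})\big]. \tag{4.1}$$

Fix $\sigma$. A *$G$-history* is a history starting in $R$ such that, at each completed stage, $v_k\in V(i_k)$, the reply $a_k$ is allowed, and $(b_k,i_{k+1})$ has positive conditional probability. We say that $\sigma$ *respects $G$ from $i\in R$* if, after every $G$-history starting at $i$, it selects an element of $V(j)$, where $j$ is the current state. In that case, a policy of the minimizer is *allowed* if it almost surely uses only allowed replies.

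### 4.1. What the Maximizer Can Guarantee

The next three lemmas concern a single restriction $G$. Each gives a rule that selects $v_k\in V(i_k)$. The first limits the maximizer's losses.

**LEMMA 4.1.** *The maximizer has a rule such that, from any state in $R$, for any $\pi$, any $t\ge1$, and any admissible $\tau\le t$,*

$$EZ_\tau\ge-Ct^{\alpha^-}\log(2t).$$

*Proof.* Divide time into blocks of lengths $2^m$, $m=0,1,\dots$. In block $m$, put $\lambda=2^{-m}$. Since $T(x^-_\lambda)\ge(1+\lambda)x^-_\lambda$, the maximizer can choose $v$ so that

$$\Delta_i(a,v;x^-_\lambda)\ge-\lambda(\|x^-_\lambda\|+1)$$

for all allowed $a$. With $z^k=x_\lambda^-$, the block contributes at least $-3\|x_\lambda^-\|-1\ge-C2^{m\alpha^-}$ to the sum in (4.1). Only blocks with $2^m\le t$ occur. **Q.E.D.**

The second rule produces unbounded gains while keeping the total risk of leaving $Q^+$ small.

**LEMMA 4.2.** *Let $0<\gamma<\alpha^+$, let the initial state lie in $Q^+$, and let $\chi$ be the first stage at which the state is outside $Q^+$. The maximizer has a rule with the following properties, for constants $C,\kappa'>0$ independent of $\pi$.*

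1. *$EZ_\tau\ge-C$ for every admissible $\tau\le\chi$.*
2. *If the replies before $\chi$ are almost surely allowed, then $EZ_{\min\{\chi,t\}}\ge\kappa' t^\gamma-C$ for all $t$.*

*Proof.* Write $\alpha=\alpha^+$ and $Q=Q^+$. By Fact 2, $\lambda^\alpha x^+_\lambda=y+O(\lambda^\eta)$ for some $\eta\in(0,\alpha]$. The vector $y$ attains its maximum $\bar y>0$ exactly on $Q$. Define

$$z_\lambda=x^+_\lambda-\bar y\lambda^{-\alpha}\ \text{ on }Q,\qquad z_\lambda=0\ \text{ on }R\setminus Q .$$

Then $\|z_\lambda\|=O(\lambda^{\eta-\alpha})$. There is $\kappa>0$ such that, for small $\lambda$, we have $x_\lambda^+\ge2\kappa\lambda^{-\alpha}$ on $Q$ and $x_\lambda^+\le(\bar y-\kappa)\lambda^{-\alpha}$ outside $Q$.

For $i\in Q$, (2.2) gives $T(x^+_\lambda)_i=(1+\lambda)x^+_\lambda(i)$. Hence some $v\in V(i)$ satisfies $\Delta_i(a,v;x_\lambda^+)\ge\kappa\lambda^{1-\alpha}$ for all allowed $a$. Put $q=1-p_{iQ}(a,v)$. Adding a constant to $z$ does not change $\Delta_i(a,v;z)$, so

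$$\Delta_i(a,v;z_\lambda)\ge\kappa\lambda^{-\alpha}(\lambda+q). \tag{4.2}$$

The left side is $O(\lambda^{\eta-\alpha})$. It follows that $q\le C_0\lambda^\eta$ for a constant $C_0$.

Fix $\zeta\in(0,\eta)$ with $\alpha-\zeta\ge\gamma$. The rule proceeds in blocks $m=m_0,m_0+1,\dots$. In block $m$, it uses the actions in (4.2) with $\lambda=2^{-m}$. The block is complete as soon as the sum of $\lambda+q$ over its stages reaches $2^{-m\zeta}$. The maximizer can compute this sum because past actions are observed. Block $m$ has at most $2^m$ stages. Choose $m_0$ so large that (4.2) applies and

$$\sum_{m\ge m_0}\big(2^{-m\zeta}+C_02^{-m\eta}\big)\le\tfrac12,\qquad 2\|z_{2^{-m-1}}\|\le\tfrac\kappa2\,2^{m(\alpha-\zeta)}\quad(m\ge m_0). \tag{4.3}$$

Apply (4.1) with $z^k=z_{2^{-m}}$ in block $m$. The $\Delta$ terms are nonnegative, and over a complete block they sum to at least $\kappa2^{m(\alpha-\zeta)}$. The other terms telescope within each block to at least $-2\|z_{2^{-m}}\|$. By (4.3),

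$$EZ_\tau\ge-2\|z_{2^{-m_0}}\|+\frac\kappa2\,E\sum_{m\text{ complete by }\tau}2^{m(\alpha-\zeta)} .$$

This proves statement 1.

On every play, (4.3) bounds the sum of all the numbers $q$ by $1/2$. Under the hypothesis of statement 2, therefore, $P(\chi<\infty)\le1/2$. If $\chi=\infty$ and $t$ is large, block $\lfloor\log_2t\rfloor-1$ is complete by time $t$. This proves statement 2. **Q.E.D.**

The third lemma is essentially the existence theorem of Thuijsman and Vrieze [12], stated for restrictions and stopping times. It is proved in the Appendix.

**LEMMA 4.3.** *Suppose $\alpha^+=\alpha^-=0$. Let $w=\lim_{\lambda\downarrow0}x_\lambda$, let $i\in R$ be the initial state, and let $\epsilon>0$.*

1. *The maximizer has a rule such that $EZ_\tau\ge w_i-\max w-\epsilon$ for every $\pi$ and every admissible $\tau$. If all replies are almost surely allowed, then also $\liminf_t\frac1t\sum_{k=1}^tEZ_k\ge w_i-\epsilon$.*
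2. *If $\sigma$ respects $G$ from $i$, the minimizer has an allowed policy with $EZ_t\le w_i-\min w+\epsilon$ for all $t$ and $\limsup_t\frac1t\sum_{k=1}^tEZ_k\le w_i+\epsilon$.*

We now combine these rules so that any use of a deleted reply is infinitely costly.

**LEMMA 4.4.** *If $\underline w_i=+\infty$, there is a policy $\sigma$ with $d_i^t(\pi,\sigma)\to+\infty$ for every $\pi$.*

*If $i\in R_{K+1}$, the rule of Lemma 4.3 for $G_{K+1}$ extends to a policy $\sigma$ with the following property. For every $\pi$, either all replies are almost surely allowed in $G_{K+1}$, or $d_i^t(\pi,\sigma)\to+\infty$.*

*Proof.* For each positive step $k$, fix $\gamma_k\in(\alpha_k^-,\alpha_k^+)$. The policy has *levels* indexed by $0$, by the positive steps, and by $K+1$.

At level $K+1$, the maximizer uses the rule of Lemma 4.3. At the level of a positive step $k$, there are up to three phases.

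- If the level begins in $X_k\setminus Q_k^+$, the maximizer uses the action by which the current state was added to $X_k$. This phase continues as long as each transition leads to a state placed in $X_k$ earlier, and it ends on reaching $Q_k^+$. It lasts at most $n$ stages. Against allowed replies it reaches $Q_k^+$ with positive probability.
- If the level begins in $Q_k^+$, or the first phase reaches it, the rule of Lemma 4.2 with exponent $\gamma_k$ is used until the state leaves $Q_k^+$.
- At all remaining stages of the level, the rule of Lemma 4.1 for $G_k$ is used.

Suppose that at level $l\ge1$, in state $j$, the maximizer uses $v$ and observes a reply $a\notin A_l(j,v)$. There are two cases.

If $a\in A_1(j,v)$, then $a$ was deleted at a unique positive step $k<l$. The next state lies in $R_k$, and it lies in $X_k$ with positive probability. Level $k$ begins there.

If $a\notin A_1(j,v)$, then $\delta=\delta_j(a,v)>0$. Level $0$ begins at the next stage, and the maximizer follows the policy $\sigma_{\delta/2}$ of Fact 1 forever.

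Play starts at level $k$ if $i\in X_k$, and at level $K+1$ if $i\in R_{K+1}$. Levels only decrease. The stages that cause a change of level and the stages of first phases are bounded in number, so they contribute $O(1)$ to $EZ_t$. For any other phase at a nonzero level, we condition on the history at which it starts and apply the corresponding lemma. The stopping time is the end of the phase, the first reply that is not allowed, or the horizon $t$, whichever comes first.

Fix $\pi$, and let $k$ be the lowest level visited with positive probability. If $k=K+1$, all replies are almost surely allowed in $G_{K+1}$.

If $1\le k\le K$, then $d_i^t=EZ_t$. With positive probability, level $k$ begins in $X_k$, and at this level all replies are almost surely allowed in $G_k$. Hence its second phase starts at some fixed stage $t_0$ with probability $\rho>0$. Lemmas 2.1 and 4.1–4.3 give

$$d_i^t\ge\rho\kappa'(t-t_0)^{\gamma_k}-Ct^{\alpha_k^-}\log(2t)\longrightarrow+\infty .$$

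If $k=0$, let $\chi$ be the stage whose reply causes level $0$ to begin, and let $\delta_\chi>0$ be the corresponding value of $\delta$. Put $\bar\delta=E[\delta_\chi;\chi<\infty]>0$ and $\tilde g_s=g(i_{\min\{s,\chi+1\}})$. Then

$$d_i^t=E\sum_{s<t}\big[c_{i_s}(a_s,b_s)-\tilde g_s\big]+\sum_{s<t}E[\delta_\chi;\chi<s].$$

The second sum is $t\bar\delta+o(t)$. In the first, the stages $s\le\chi$ contribute at least $-o(t)$, because $\alpha^-_l<1$ at every positive step $l$. By Fact 1 and Fatou's lemma, the stages $s>\chi$ contribute at least $-t\bar\delta/2-o(t)$. Again $d_i^t\to+\infty$. **Q.E.D.**

### 4.2. Responses to a Fixed Policy of the Maximizer

Throughout this subsection, $G$ is a restriction with $\alpha:=\alpha^-\ge\alpha^+$ and $\alpha>0$. The exponents may be equal, so a comparison of growth rates is not enough. We first let the minimizer respond to a known distribution of the horizon. A minimax argument then gives one response for all horizons.

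A *weight sequence* is a nonincreasing sequence $\omega=(\omega_k)_{k\ge0}$ in $[0,1]$ with finitely many nonzero terms. For the initial state $i$, put

$$|\omega|=\Big(\sum_k\omega_k^{1/\alpha}\Big)^{\alpha},\qquad J(\omega,\pi)=\sum_k\omega_k\,E\big[c_{i_k}(a_k,b_k)-g_i\big].$$

For allowed $\pi$ we have $J(\omega,\pi)=E\sum_k\omega_kr_{i_k}(a_k,v_k)$.

**LEMMA 4.5.** *Suppose $\sigma$ respects $G$ from $i$.*

1. *There is $C_1$, depending only on $G$, such that for every $\omega$ some allowed $\pi$ has $J(\omega,\pi)\le C_1(|\omega|+1)$.*
2. *For every $\epsilon>0$ there is $C$, which may depend on $\sigma$, such that for every $\omega$ some $\pi$ has $J(\omega,\pi)\le\epsilon|\omega|+C$.*
3. *If $i\in Q^-$, there are $\kappa,C>0$ such that for every $\omega$ some $\pi$ has $J(\omega,\pi)\le C-\kappa|\omega|$.*

*Proof.* Put $f^\pm_\lambda=\lambda^\alpha x^\pm_\lambda$ and $y^\pm=\lim_{\lambda\downarrow0}f_\lambda^\pm$. Both limits are finite. The vector $y^-$ attains its minimum $-\bar y<0$ exactly on $Q^-$. Choose $M_0$ so that, on $0<\lambda\le M_0^{-1/\alpha}$, all components of $f^\pm_\lambda$ are monotone and $f^-_\lambda\le-\bar y/2$ on $Q^-$. For $M\ge M_0$, let

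$$e(M)=(n+2)\max_\pm\ \sup_{0<\lambda\le M^{-1/\alpha}}\|f_\lambda^\pm-y^\pm\| .$$

This quantity decreases to zero as $M\to\infty$.

Let $\omega$ have $N$ nonzero terms, and put $\lambda_k=(\omega_k/M)^{1/\alpha}$ for $k<N$. The sequence $\lambda_k$ is nonincreasing, and its sum is $(|\omega|/M)^{1/\alpha}$. By (2.2),

$$T(x^\pm_{\lambda_k})_j\le(1+\lambda_k)x^\pm_{\lambda_k}(j).$$

For the sign $+$ this holds at every $j\in R$, and for the sign $-$ at every $j\in Q^-$. The minimizer knows $\sigma$, and hence $v_k$. Since $\omega_kx^\pm_{\lambda_k}=Mf^\pm_{\lambda_k}$, at such states there is an allowed reply with

$$\omega_kr_{i_k}(a_k,v_k)\le M\,E\big[(1+\lambda_k)f^\pm_{\lambda_k}(i_k)-f^\pm_{\lambda_k}(i_{k+1})\,\big|\,\mathcal F_k\big].$$

Fix the sign, and suppose these replies are used before a stopping time $\tau\le N$. Summing, and using the monotonicity of each component of $f^\pm_{\lambda_k}$ in $k$, we obtain

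$$E\sum_{k<\tau}\omega_kr_{i_k}(a_k,v_k)\le M\,E\Big[y^\pm(i)-y^\pm(i_\tau)+e(M)+\sum_{k<\tau}\lambda_kf^\pm_{\lambda_k}(i_k)\Big]. \tag{4.4}$$

With the sign $+$ and $\tau=N$, this gives an allowed policy satisfying

$$J(\omega,\pi)\le M\Big[y^+(i)-Ey^+(i_N)+e(M)+C_0(|\omega|/M)^{1/\alpha}\Big], \tag{4.5}$$

where $C_0$ depends only on $G$. The choice $M=|\omega|+M_0$ proves statement 1.

If $\alpha=1$, statement 2 follows from Fact 1 by summation by parts. Suppose $\alpha<1$. Choose $L\ge1$ with $C_0L^{1-1/\alpha}\le\epsilon/3$, and then $M_1\ge M_0$ with $e(M_1)\le\epsilon/(3L)$. Let $y_*$ be the infimum of $Ey^+(i_t)$ over all allowed policies and all $t$. Choose an allowed policy $\pi_0$ and a time $t_0$ with

$$Ey^+(i_{t_0})\le y_*+\epsilon/(3L).$$

These choices do not depend on $\omega$.

Follow $\pi_0$ for $t_0$ stages. After each resulting history, apply (4.5) to the continuation of $\sigma$ and the weights $(\omega_{t_0+k})_k$, with $M=L|\omega|+M_1$. The combined policy is allowed, so $Ey^+(i_t)$ never falls below $y_*$. Averaging (4.5) over the histories gives

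$$J(\omega,\pi)\le Ct_0+M\epsilon/L=\epsilon|\omega|+Ct_0+M_1\epsilon/L .$$

This proves statement 2.

For statement 3, choose $\beta>0$ with $y^-\ge-\bar y+\beta$ outside $Q^-$. Choose $L\ge1$ with $L\beta\ge C_1+\bar y/2$, and put

$$\kappa=\tfrac14\bar y\,L^{1-1/\alpha},\qquad M=L|\omega|.$$

Suppose first that $|\omega|$ is so large that $M\ge M_0$ and $Le(M)\le\kappa$. Use (4.4) with the sign $-$ until the time $\tau$ at which the state leaves $Q^-$ or stage $N$ is reached. After an exit, use statement 1 with the remaining weights. With $q=P(i_\tau\notin Q^-)$,

$$J(\omega,\pi)\le|\omega|\big[-L\beta q+\kappa-2\kappa(1-q)\big]+qC_1(|\omega|+1)\le-\kappa|\omega|+C_1 ,$$

because $2\kappa\le\bar y/2$. The remaining values of $|\omega|$ form a bounded set, and statement 1 covers them after $C$ is increased. **Q.E.D.**

**LEMMA 4.6.** *Suppose $\sigma$ respects $G$ from $i$, and some $G$-history starting at $i$ ends in $Q^-$. Then there is a policy $\pi$ with $d_i^t(\pi,\sigma)\to-\infty$.*

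*Proof.* Let this history have $t_1$ stages. For $t_1$ stages, the minimizer follows its replies while the play agrees with it, and uses any allowed reply otherwise. The history then occurs with probability $\rho>0$, and $Eg(i_{t_1})=g_i$.

Given $\omega$, let $\omega'=(\omega_{t_1+k})_k$, so that $|\omega'|\ge|\omega|-t_1$. After the distinguished history, apply statement 3 of Lemma 4.5 to $\omega'$. After each of the finitely many other histories, apply statement 2 with $\epsilon=\rho\kappa/2$. We obtain a policy with

$$J(\omega,\pi)\le C-\tfrac12\rho\kappa|\omega|,$$

where $C$ is independent of $\omega$. Since $\alpha>0$, Hölder's inequality bounds $\sum_k\omega_k/(k+1)$ by a constant times $|\omega|$.

Let $\theta$ be a probability vector on $\{1,\dots,N\}$. Take $\omega_k=\sum_{t>k}\theta_t$, and put $H_t=\sum_{k<t}1/(k+1)$. Then $J(\omega,\pi)=\sum_t\theta_td_i^t$ and $\sum_k\omega_k/(k+1)=\sum_t\theta_tH_t$. Hence there are constants $C,\kappa'>0$ such that, for all $N$ and $\theta$, some $\pi$ satisfies

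$$\sum_{t=1}^N\theta_t\big[d_i^t(\pi,\sigma)+\kappa'H_t\big]\le C .$$

The minimizer's policies form a compact product of simplices, on which each $d_i^t$ is continuous. The set of vectors $(d_i^t(\pi,\sigma))_{t\le N}$ is thus compact. It is convex by Kuhn's theorem on mixed and behavior strategies. By the minimax theorem, for each $N$ a single policy satisfies $d_i^t\le C-\kappa'H_t$ for all $t\le N$. By compactness, one policy does so for all $t$. **Q.E.D.**

### 4.3. The Upper and Lower Values

**PROPOSITION 4.7.** *Consider any game with finite state and action sets, and let $i\in R_1$.*

1. *If $\underline w_i=+\infty$, some $\sigma$ has $d_i^t(\pi,\sigma)\to+\infty$ for every $\pi$.*
2. *If $\underline w_i=-\infty$, then for every $\sigma$ some $\pi$ has $d_i^t(\pi,\sigma)\to-\infty$.*
3. *Suppose $\underline w_i$ is finite. Let $w$ be the restriction of $\underline w$ to $R_{K+1}$, and let $\epsilon>0$. Some $\sigma$ satisfies, for every $\pi$,*
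$$\liminf_t\frac1t\sum_{k=1}^td_i^k\ge w_i-\epsilon,\qquad\liminf_td_i^t\ge w_i-\max w-\epsilon .$$
*For every $\sigma$, some $\pi$ satisfies*
$$\limsup_t\frac1t\sum_{k=1}^td_i^k\le w_i+\epsilon,\qquad\limsup_td_i^t\le w_i-\min w+\epsilon .$$

*Proof.* Statement 1 and the first half of statement 3 follow from Lemmas 4.3 and 4.4.

Now suppose $\underline w_i<+\infty$, and let $\sigma$ be a policy against which no $\pi$ has $d_i^t\to-\infty$. We show by induction that, for every $k\le K+1$, the state $i$ lies in $R_k$ and $\sigma$ respects $G_k$ from $i$.

Suppose $\sigma$ does not respect $G_1$. Then after some $G_1$-history, with $t_0$ stages, there is a reply with $\delta<0$. The minimizer follows this history and then uses that reply. At all other histories up to stage $t_0$, the minimizer uses a reply with $\delta\le0$, which exists by (2.1). This gives $Eg(i_{t_0+1})<g_i$. Continuing with a sufficiently accurate policy from Fact 1 makes $d_i^t\to-\infty$, a contradiction.

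Assume the claim for some $k\le K$. If step $k$ is positive, then $i\notin X_k$ because $\underline w_i<+\infty$. Only replies are deleted at the remaining states, so $\sigma$ respects $G_{k+1}$.

Let step $k$ be negative, and suppose that $i\in X_k$ or that $\sigma$ does not respect $G_{k+1}$. In either case, some $G_k$-history from $i$ ends in $X_k$. At each state of $X_k\setminus Q_k^-$, the action selected by $\sigma$ has an allowed reply that leads with positive probability to a state placed in $X_k$ earlier. The history can therefore be extended to one ending in $Q_k^-$. Lemma 4.6 gives a contradiction, which completes the induction.

Thus no such $\sigma$ exists if $\underline w_i=-\infty$, and statement 2 follows. If $i\in R_{K+1}$, every $\sigma$ either admits a response with $d_i^t\to-\infty$ or respects $G_{K+1}$. In the latter case Lemma 4.3 applies. **Q.E.D.**

**PROPOSITION 4.8.** *Consider any game with finite state and action sets and history-dependent policies.*

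1. *If $g_i>0$, both values at $i$ are $+\infty$ under all four criteria. If $g_i<0$, both are $-\infty$.*
2. *If $g_i=0$, the lower and upper values at $i$ under either Cesàro criterion are $\underline w_i$ and $\overline w_i$.*
3. *Under either plain criterion, each of the two values is $-\infty$, finite, or $+\infty$ exactly when the corresponding Cesàro value is.*

*If the criteria are applied to the excess costs $d_i^t$, the conclusions of statements 2 and 3 hold at every state.*

*Proof.* Statement 1 follows from Fact 1. The assertions about excess costs follow from Proposition 4.7 with $R_1=S$, applied to the game and to the game with the players exchanged. If $g_i=0$, then $d_i^t=h_i^t$. **Q.E.D.**

**PROPOSITION 4.9.** *For fixed finite state and action sets, the Cesàro upper and lower values are semialgebraic functions of $(c,p)$ with values in $[-\infty,+\infty]$. For rational data, the finite ones are algebraic numbers, and there is an algorithm that does the following:*

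1. *It computes both Cesàro values exactly and decides whether they are equal.*
2. *It decides whether each value under a plain criterion is $-\infty$, finite, or $+\infty$.*

*Proof.* The relation $g=\lim\lambda u_\lambda$ is first-order in the data, and hence so is $G_1$. If a restriction is first-order, so are the solutions of (2.2). The procedure stops when $x_\lambda^+$ and $x_\lambda^-$ are bounded near zero. It takes a positive step exactly when

$$\|x_\lambda^+\|/(1+\|x^-_\lambda\|)\to\infty .$$

These tests, the sets $Q^\pm$ and $X$, the next restriction, and the final limit are all first-order. There are at most $n$ steps. The assertions follow from Fact 2 and Proposition 4.8. **Q.E.D.**

**PROPOSITION 4.10.** *If a finite game has a vector $x\in\mathbb R^n$ with $T_0(x)\le x$, then it has a Cesàro value in $[-\infty,+\infty)$ at every state. In particular, this holds if the minimizer has a proper policy.*

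*Proof.* By Lemma 3.1, $g\le0$. The value is $-\infty$ where $g_i<0$. At the other states, combine Lemma 3.1 with Proposition 4.7. The proof of that lemma shows that the procedure for $\underline w$ takes no positive step. **Q.E.D.**

## 5. Examples of Pursuit and Evasion

Let $m\ge2$. In the state $E_m$, a pursuer (the minimizer) and an evader choose sites $a,b\in\{1,\dots,m\}$ along a road. If $a=b$, the pursuer is ambushed and pays one unit. If $a=b+1$, the evader is caught from behind, and the game moves to a cost-free terminal state. There are no other costs, and the state changes only on capture.

Give $E_m$ the value $x\ge0$ and the terminal state the value zero. Then $T_0(x)-x$ at $E_m$ is the value of the matrix game $I-xN$, where $N$ has ones on the superdiagonal and zeros elsewhere. The inverse of this matrix is nonnegative, so both players have equalizing strategies, and

$$T_0(x)-x=\Big(\sum_{k=0}^{m-1}(m-k)x^k\Big)^{-1}.$$

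Hence $x_\lambda=x_\lambda^+\sim\lambda^{-1/m}$ and $x^-_\lambda=0$ at $E_m$. For $l\ge2$, let $\bar E_l$ be the state $E_l$ with the players exchanged and the costs negated. In all three examples below, $g=0$.

**Opposite infinities.** Suppose the initial state leads to $E_m$ or $\bar E_l$ by a fair coin toss. It is deleted at the first step. The value is $+\infty$ if $m<l$ and $-\infty$ if $m>l$. If $m=l$, the lower value is $-\infty$ and the upper value is $+\infty$, although every discounted value at the initial state is zero.

**A finite gap.** Let the initial state have the following outcomes, with the maximizer choosing the row.

| | left | right |
|---|---|---|
| **top** | terminate at cost 1 | terminate at cost 0 |
| **bottom** | move to $\bar E_l$ | move to $E_m$ |

In the procedure for the lower value, every mixed action that uses the bottom row is eventually deleted. The lower value is therefore $0$.

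For the upper value, the order of the steps matters. If $l<m$, the state $\bar E_l$ is deleted first. The bottom row is then ruled out as a reply to every mixture that gives positive weight to the left column, and the upper value is $0$. If $l\ge m$, the state $E_m$ is deleted first. The minimizer is then confined to the left column, and the upper value is $1$. Thus the Cesàro value exists exactly when $l<m$.

**Discounting can give the wrong sign.** Add a state $F$ with the following outcomes.

| | left | right |
|---|---|---|
| **top** | pay 1 and remain in $F$ | terminate at cost 0 |
| **bottom** | terminate at cost 0 | move to $E_2$ |

Let the initial state lead to $F$ or $\bar E_3$ by a fair coin toss. With $x=x_\lambda(F)=x^+_\lambda(F)$ and $Y=x_\lambda(E_2)$, we have

$$(1+\lambda)x=\frac{(1+x)Y}{1+x+Y}.$$

It follows that $0\le x\le\sqrt Y=O(\lambda^{-1/4})$. Since $x_\lambda(\bar E_3)\sim-\lambda^{-1/3}$, the discounted value at the initial state tends to $-\infty$.

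The procedure first compares the exponents $1/2$ and $1/3$ and deletes $E_2$. This rules out the right column at $F$ whenever the bottom row has positive probability. In the new restriction, $x_\lambda^+(F)=1/\lambda$. The second step is therefore positive as well, and it deletes $F$ and the initial state. Under all four criteria, the value is $+\infty$.

## Appendix A. Proof of Lemma 4.3

We adapt the argument of Mertens and Neyman [8]. It suffices to prove the bounds with $3\epsilon$ in place of $\epsilon$, for $\epsilon\in(0,1)$.

Since $x_\lambda$ is bounded, Fact 2 gives $\|dx_\lambda/d\lambda\|=O(\lambda^{\eta-1})$ for some $\eta>0$. Put

$$W=\|w\|+1,\qquad\lambda(s)=s^{-1-\eta},\qquad\Lambda(s)=\int_s^\infty\lambda(u)\,du .$$

The derivative of $x_{\lambda(s)}$ in $s$ is $O(\lambda(s)s^{-\eta^2})$. We can therefore choose $s_0$ so large that $\Lambda(s_0)\le\epsilon$ and, whenever $s,s'\ge s_0$ and $|s-s'|\le W$,

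$$\|x_{\lambda(s)}-w\|\le\frac\epsilon8,\qquad\|x_{\lambda(s')}-x_{\lambda(s)}\|\le\frac\epsilon8\lambda(s),\qquad|\Lambda(s)-\Lambda(s')-\lambda(s)(s'-s)|\le\frac\epsilon8\lambda(s).$$

Define

$$s_{k+1}=\max\{s_0,\ s_k-w(i_k)+\epsilon\},\qquad\lambda_k=\lambda(s_k).$$

At stage $k$, the maximizer selects $v_k\in V(i_k)$ with

$$\Delta_{i_k}(a,v_k;x_{\lambda_k})\ge\lambda_k\big(x_{\lambda_k}(i_k)-\epsilon/8\big)$$

for all allowed $a$. This is possible by (2.2).

Let $Y_k=Z_k+x_{\lambda_k}(i_k)-\Lambda(s_k)$. When $a_k$ is allowed, the preceding estimates give

$$E[Y_{k+1}-Y_k\mid\mathcal F_k]\ge\lambda_k\big(w(i_k)+s_{k+1}-s_k-\epsilon/2\big)\ge\epsilon\lambda_k/2 .$$

For every admissible $\tau$, it follows that

$$EZ_\tau\ge w_i-Ew(i_\tau)-2\epsilon+\frac\epsilon2\,E\sum_{k<\tau}\lambda_k. \tag{A.1}$$

This proves the first bound in statement 1.

Now suppose all replies are allowed. Let $N_t$ be the number of stages $k<t$ with $s_k=s_0$. The recursion implies

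$$w(i_k)\le\epsilon+s_k-s_{k+1}+W\,\mathbf 1\{s_{k+1}=s_0\},$$

and hence $\sum_{k=1}^tw(i_k)\le\epsilon t+W(N_t+3)$. The sequence $N_1,\dots,N_t$ takes every value from $1$ to $N_t$, so

$$\sum_{k=1}^t\sum_{l<k}\lambda_l\ge\lambda(s_0)\sum_{k=1}^tN_k\ge\tfrac12\lambda(s_0)N_t^2 .$$

Summing (A.1) over $\tau=1,\dots,t$ gives

$$\sum_{k=1}^tEZ_k\ge t(w_i-3\epsilon)+E\Big[\tfrac\epsilon4\lambda(s_0)N_t^2-W(N_t+3)\Big].$$

The expression in brackets is bounded below by a constant. This completes the proof of statement 1.

For statement 2, the minimizer knows $v_k\in V(i_k)$ and can choose an allowed reply with

$$\Delta_{i_k}(a_k,v_k;x_{\lambda_k})\le\lambda_kx_{\lambda_k}(i_k).$$

The same argument applies with $r$, $x_\lambda$, and $w$ replaced by their negatives, including in the recursion for $s_k$. **Q.E.D.**
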